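\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fan}{f_{an}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Clockwise Dissipation Inequality for a Class of Duhem Hysteresis Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ouyang, Andrieu and Jayawardhana constructed a storage function for Duhem operators with $C^1$ slopes that satisfy a sign condition and admit an intersecting function. Under their hypotheses we derive its dissipation inequality, at every time at which the state equation holds, from one application of the chain rule. The calculation also gives the exact dissipated power. We show that the storage function is nonnegative precisely when the integral of the anhysteresis function from the origin is nonnegative, and the operator is then clockwise. This includes the sector condition used in the original proof.
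\end{abstract}

\end{frontmatter}

\section{Introduction}

Hysteretic elements can be sorted by the direction in which their input-output loops are traversed. Backlash produces counterclockwise loops, whereas friction and elastic-plastic materials produce clockwise (CW) loops. Angeli \cite{Angeli} expressed the counterclockwise property as a lower bound on $\int_0^T\dot y u\,\dd t$, where $u$ is the input and $y$ the output. The CW counterpart is
\begin{equation}\label{cw}
\liminf_{T\to\infty}\int_0^T y(t)\dot u(t)\,\dd t>-\infty .
\end{equation}
In the framework of Willems \cite{Willems}, one proves \eqref{cw} by finding a storage function $H\ge0$ that is absolutely continuous along trajectories and satisfies
\begin{equation}\label{diss}
\frac{\dd}{\dd t}H(y(t),u(t))\le y(t)\dot u(t).
\end{equation}

For the Duhem operator, which is surveyed in \cite{Ikhouane,Macki}, explicit storage functions were obtained in \cite{JOA11,JOA12} in the counterclockwise case. The CW case is the main theorem of Ouyang, Andrieu and Jayawardhana \cite[Theorem 1]{OAJ}, and it was applied to feedback systems in \cite{OJ}. The only earlier proof of that theorem known to us is the one in \cite{OAJ}, which adapts \cite{JOA11}. It studies the difference quotients in time of the hysteresis curve through the current state. The analysis is split according to the sign of $\dot u$ and the position of the state. The sign of the quotients comes from a comparison argument, and their size from Gronwall's lemma.

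In this paper we give a shorter proof, for the same function $H$. The formula for $H$ contains the point $\Lambda$ at which two curves meet, and we replace this point by a free variable $\lambda$. The resulting function $K(\lambda,y,u)$ is $C^1$ and has an explicit gradient. With $P=\partial K/\partial y$, the chain rule gives
\[
\dot H=y\dot u+FP\,|\dot u|+F|P|\,\dot u ,
\]
where $F$ is half the difference of the two slopes of the operator. The hypotheses imply at once that $FP\le0$, so \eqref{diss} follows with no estimates and no cases for $\dot u$. Moreover $H=\max_\lambda K$, which gives both the lower bound on $H$ and the absolute continuity needed to integrate \eqref{diss}. Apart from elementary real analysis, we use only the textbook theorem on the dependence of a solution of a differential equation on its initial data.

Theorem \ref{thm} keeps the hypotheses of \cite{OAJ}: $C^1$ slopes, a sign condition on $F$, and an intersecting function that is differentiable along solutions. It makes explicit two conditions that the proof in \cite{OAJ} uses but the statement there omits. First, \eqref{diss} is asserted at the times at which the state equation holds. Second, $H\ge0$ and \eqref{cw} require a sign condition on the anhysteresis function. Section \ref{examples} shows that the statement is false if either one is left out.

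\section{Duhem operator and clockwise dynamics}\label{setting}

We write $AC(\R_+)$ for the real functions that are absolutely continuous on every compact subinterval of $\R_+=[0,\infty)$. As in \cite{OAJ}, time derivatives are right derivatives.

Given $f_1,f_2\in C^1(\R^2)$, the Duhem operator $\Phi$ assigns to $u\in AC(\R_+)$ and $y_0\in\R$ the solution $y=\Phi(u,y_0)\in AC(\R_+)$ of
\[
\dot y=f_1(y,u)\max\{0,\dot u\}+f_2(y,u)\min\{0,\dot u\},\qquad y(0)=y_0 .
\]
We keep the standing assumption of \cite{OAJ} that this solution exists on $\R_+$ for all $u$ and $y_0$. With $F=(f_1-f_2)/2$ and $G=(f_1+f_2)/2$, the equation reads
\begin{equation}\label{duhem}
\dot y=G(y,u)\,\dot u+F(y,u)\,|\dot u| .
\end{equation}
A time $t$ is \emph{regular} if $\dot u(t)$ and $\dot y(t)$ exist and satisfy \eqref{duhem}. Almost every time is regular. If $u$ is piecewise $C^1$, every time is regular.

\begin{definition}
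The operator $\Phi$ is \emph{clockwise} if \eqref{cw} holds for all $u\in AC(\R_+)$ and $y_0\in\R$, with $y=\Phi(u,y_0)$.
\end{definition}

\section{Main result}

We first recall the three functions from which the storage function of \cite{OAJ} is built. A point of the phase plane is written $z=(\sigma,\xi)$, where $\sigma$ is the output value and $\xi$ the input value.

\subsection{Anhysteresis function}

The zero set of $F$ is assumed to be a graph $\sigma=\fan(\xi)$, and $\fan:\R\to\R$ is called the \emph{anhysteresis function}. The sign condition of \cite{OAJ} is
\begin{description}
\item[(A)] $F(\sigma,\xi)\ge0$ for $\sigma\le\fan(\xi)$, and $F(\sigma,\xi)<0$ for $\sigma>\fan(\xi)$.
\end{description}
It makes $\fan$ continuous, since for every $c\in\R$ the sets $\{\fan<c\}=\{F(c,\cdot)<0\}$ and $\{\fan>c\}=\{F(c,\cdot)>0\}$ are open.

\subsection{Traversing function $\omega$}

For $i=1,2$, let $x_i(\cdot,\sigma,\xi)$ be the maximal solution of $x'(\tau)=f_i(x(\tau),\tau)$ with $x(\xi)=\sigma$. By the theorem on dependence on initial data \cite[Theorem V.3.1]{Hartman}, $x_i$ is $C^1$ on its open domain in $\R^3$, and
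\begin{equation}\label{flow}
\partial_\sigma x_i>0,\qquad \partial_\xi x_i=-f_i(\sigma,\xi)\,\partial_\sigma x_i .
\end{equation}
(Both derivatives solve the same scalar homogeneous linear equation in $\tau$, with values $1$ and $-f_i(\sigma,\xi)$ at $\tau=\xi$.)

The \emph{traversing function} records the responses to the ramps $u(t)=\xi\pm t$:
\[
\omega(\tau,\sigma,\xi)=
\begin{cases}
x_1(\tau,\sigma,\xi), & \tau\ge\xi,\\
x_2(\tau,\sigma,\xi), & \tau\le\xi.
\end{cases}
\]
By the standing assumption it is defined on all of $\R^3$. It is continuous, and it is strictly increasing in $\sigma$.

\subsection{Intersecting function $\Lambda$}

An \emph{intersecting function} is a map $\Lambda:\R^2\to\R$ with the three properties required in \cite[Section 3.3]{OAJ}:
\begin{description}
\item[(I1)] $\omega(\Lambda(z),z)=\fan(\Lambda(z))$ for every $z$;
\item[(I2)] $\Lambda(\sigma,\xi)\le\xi$ for $\sigma\ge\fan(\xi)$, and $\Lambda(\sigma,\xi)>\xi$ for $\sigma<\fan(\xi)$;
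\item[(I3)] along every solution of \eqref{duhem}, $\frac{\dd}{\dd t}\Lambda(y(t),u(t))$ exists at the regular times.
\end{description}
Property (I3) holds, for instance, if $\Lambda$ is differentiable. We do not assume that the intersection point is unique. The next lemma says that traversing curves can cross the graph of $\fan$ only upwards. It is not needed for the pointwise inequality \eqref{diss}.

\begin{lemma}\label{lem}
Let {\rm(A)} hold and let $\Lambda$ be an intersecting function.
\begin{description}
\item[(1)] If $\omega(\lambda,z)=\fan(\lambda)$, then $\omega(\cdot,z)\le\fan$ on $(-\infty,\lambda]$ and $\omega(\cdot,z)\ge\fan$ on $[\lambda,\infty)$.
\item[(2)] $\Lambda$ is locally bounded.
\end{description}
\end{lemma}

See \ref{applem} for the proof.

\subsection{Clockwise property of the Duhem operator}

For $(\lambda,\sigma,\xi)\in\R^3$ put
\begin{align*}
K(\lambda,\sigma,\xi)&=\int_0^\lambda\fan(\tau)\,\dd\tau+\int_\lambda^\xi\omega(\tau,\sigma,\xi)\,\dd\tau,\\
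P(\lambda,\sigma,\xi)&=\int_\lambda^\xi\partial_\sigma\omega(\tau,\sigma,\xi)\,\dd\tau .
\end{align*}
The storage function of \cite{OAJ}, denoted there by $H_\circlearrowright$, is
\[
H(z)=K(\Lambda(z),z).
\]

\begin{theorem}\label{thm}
Let $\Phi$ be a Duhem operator as in Section \ref{setting}, with an anhysteresis function $\fan$ satisfying {\rm(A)} and an intersecting function $\Lambda$.
\begin{description}
\item[(1)] Let $u\in AC(\R_+)$, $y_0\in\R$ and $y=\Phi(u,y_0)$. Then $H(y,u)\in AC(\R_+)$. At every regular time this function is right differentiable, and
\begin{equation}\label{identity}
\frac{\dd}{\dd t}H(y,u)=y\dot u+FP\,|\dot u|+F|P|\,\dot u\;\le\;y\dot u ,
\end{equation}
where $F=F(y,u)$ and $P=P(\Lambda(y,u),y,u)$.
\item[(2)] We have $H\ge0$ if and only if
\begin{equation}\label{sign}
\int_0^\xi\fan(\tau)\,\dd\tau\ge0\qquad\text{for all }\xi\in\R,
\end{equation}
and in that case $\Phi$ is clockwise.
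\end{description}
\end{theorem}

See \ref{appthm} for the proof.

\begin{remark}
In place of \eqref{sign}, the statement of \cite[Theorem 1]{OAJ} mentions only $\fan(0)=0$. Its proof, however, uses the sector condition $\xi\fan(\xi)\ge0$. That condition follows from $\fan(0)=0$ when $\fan$ is increasing, as assumed in \cite[Lemma 1]{OAJ}, and it implies \eqref{sign}. Since \eqref{sign} is also necessary for $H\ge0$, part (2) covers every case in which the second assertion of \cite[Theorem 1]{OAJ} is true.
\end{remark}

The discussion in \cite{OAJ} also treats the intersection point as unique. When it is, no regularity has to be assumed of $\Lambda$.

\begin{proposition}\label{prop}
Theorem \ref{thm} remains true if {\rm(I3)} is replaced by the assumption that $\omega(\cdot,z)-\fan$ has only one zero for each $z$. In this case $H\in C^1(\R^2)$.
\end{proposition}

\begin{proof}
The proof of Lemma \ref{lem} uses (I3) only to exclude a traversing curve that meets the graph of $\fan$ at $\alpha$ and again beyond $\beta>\alpha$. Uniqueness excludes it as well. Hence the lemma remains valid, and so do formulas \eqref{grad} and \eqref{max} of \ref{appthm}. The function $\Lambda$ is locally bounded and its graph $\{(z,\lambda):\omega(\lambda,z)=\fan(\lambda)\}$ is closed, so it is continuous.

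We now use the standard envelope argument (cf.\ Danskin \cite{Danskin}). By \eqref{max},
\[
K(\Lambda(z),z')-K(\Lambda(z),z)\le H(z')-H(z)\le K(\Lambda(z'),z')-K(\Lambda(z'),z).
\]
Since $K$ is $C^1$, both bounds equal $\nabla_zK(\Lambda(z),z)\cdot(z'-z)+o(|z'-z|)$ as $z'\to z$. Thus $H$ is $C^1$, with $\nabla H(z)=\nabla_zK(\Lambda(z),z)$. This gives \eqref{chain}, the only other place where (I3) is used.
\end{proof}

\section{Examples}\label{examples}

\subsection{The dissipated power of the Dahl model}

The Dahl friction model \cite{Dahl} with unit parameters has $F=-\sigma$, $G=1$ and $\fan=0$. Here $x_1=1+(\sigma-1)e^{\xi-\tau}$ and $x_2=-1+(\sigma+1)e^{\tau-\xi}$. As in \cite[Section 4.1]{OAJ}, one finds the $C^1$ functions
\[
\Lambda=\xi-\operatorname{sgn}(\sigma)\ln(1+|\sigma|),\qquad H=|\sigma|-\ln(1+|\sigma|).
\]
At $\lambda=\Lambda$ we have $P=\sigma/(1+|\sigma|)$, so \eqref{identity} becomes
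\[
\frac{\dd}{\dd t}H(y,u)=y\dot u-\frac{|y|}{1+|y|}\bigl(|y\dot u|+y\dot u\bigr).
\]
Energy is therefore lost exactly when force and velocity have the same sign.

This model also shows that right differentiability cannot hold at all times for all inputs in $AC(\R_+)$. For $u(t)=-\sqrt t$ and $y_0=\frac12$, the output is $y(t)=\frac32e^{-\sqrt t}-1$. The increment of $H$ over $[0,t]$ is asymptotic to $-\frac12\sqrt t$ as $t\to0$, so $H(y,u)$ is not right differentiable at $t=0$.

\subsection{Dahl friction with a negative spring}

Take $F=-(\sigma+\xi)$ and $G=0$, so that $y+u$ obeys the Dahl model above. Then $\fan(\xi)=-\xi$ satisfies (A) and vanishes at $0$, and
\[
\Lambda=\xi-\operatorname{sgn}(\sigma+\xi)\ln(1+|\sigma+\xi|)
\]
is a $C^1$ intersecting function. Nevertheless $H(-\xi,\xi)=-\xi^2/2$. For $u(t)=t$ and $y_0=0$, the output is $y(t)=1-e^{-t}-t$, which violates \eqref{cw}. Thus $\fan(0)=0$ alone implies neither $H\ge0$ nor the CW property.

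\section{Conclusion}

Under the hypotheses of \cite{OAJ}, the storage function of the Duhem operator is the maximum over $\lambda$ of an explicit $C^1$ function $K$. The gradient of $K$ yields the dissipation inequality at every regular time, together with the dissipated power. The maximum formula shows that the inequality can be integrated and that $H\ge0$ exactly when \eqref{sign} holds, in which case the operator is clockwise.

\appendix

\section{Proof of Lemma \ref{lem}}\label{applem}

\begin{proof}
(1) For $\alpha\in\R$ let $w_\alpha=\omega(\cdot,\fan(\alpha),\alpha)$. We claim that $w_\alpha\ge\fan$ on $[\alpha,\infty)$. Suppose that $w_\alpha(\beta)<\fan(\beta)$ for some $\beta>\alpha$. Replacing $\alpha$ by the last point of contact before $\beta$, we may assume that $w_\alpha<\fan$ on $(\alpha,\beta]$. By (I1) and (I2), $\Lambda(w_\alpha(\tau),\tau)$ exceeds $\beta$ for $\tau\in(\alpha,\beta]$ and is at most $\alpha$ for $\tau=\alpha$. This jump contradicts (I3) for the solution $u(t)=\alpha+t$, $y(t)=w_\alpha(\alpha+t)$.

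The claim and (A) give $w_\alpha'=f_1(w_\alpha,\tau)\le f_2(w_\alpha,\tau)$ for $\tau>\alpha$. Hence, for $\tau>\alpha$, the difference $d=\omega(\cdot,z)-w_\alpha$ satisfies
\[
d'\ge f_i(\omega,\tau)-f_i(w_\alpha,\tau)=c(\tau)\,d ,
\]
where $i=2$ for $\tau<\xi$, $i=1$ for $\tau>\xi$, and $c$ is piecewise continuous because $f_i$ is $C^1$. So $d(\tau)\exp(-\int_\alpha^\tau c)$ is nondecreasing. Since $w_\alpha\ge\fan$ with equality at $\alpha$, each of the inequalities $\omega(\cdot,z)\ge\fan$ and $\omega(\cdot,z)>\fan$ holds on all of $[\alpha,\infty)$ if it holds at $\alpha$. The first therefore holds on $[\lambda,\infty)$. The second fails at $\lambda$, so it fails at every $\alpha\le\lambda$.

(2) Fix $z=(\sigma,\xi)$ and put $\tau_-=\Lambda(\sigma+1,\xi)$ and $\tau_+=\Lambda(\sigma-1,\xi)$. Since $\omega$ is strictly increasing in $\sigma$, (I1) gives $\omega(\tau_-,z)<\fan(\tau_-)$ and $\omega(\tau_+,z)>\fan(\tau_+)$. Both inequalities persist on a neighborhood of $z$, and there $\tau_-<\Lambda<\tau_+$ by part (1).
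\end{proof}

\section{Proof of Theorem \ref{thm}}\label{appthm}

\begin{proof}
\emph{Step 1: the gradient of $K$.} By \eqref{flow}, $P$ has the sign of $\xi-\lambda$. On the half-space $\lambda\le\xi$ the definition of $K$ involves only $x_2$, and on $\lambda\ge\xi$ only $x_1$. On each of them, Leibniz's rule and \eqref{flow} give $\partial_\xi K=\sigma-f_i(\sigma,\xi)P$. Here $f_i=G-F$ where $P>0$, and $f_i=G+F$ where $P<0$. So on both half-spaces
\begin{equation}\label{grad}
\partial_\lambda K=\fan(\lambda)-\omega(\lambda,z),\qquad
\partial_\sigma K=P,\qquad
\partial_\xi K=\sigma-GP+F|P| .
\end{equation}
These expressions are continuous on $\R^3$, so $K\in C^1(\R^3)$.

\emph{Step 2: the dissipation inequality.} At a regular time, (I3) allows us to apply the chain rule to $K(\Lambda(y,u),y,u)$. The term containing $\partial_\lambda K$ vanishes by (I1), as it does in \cite{OAJ}. What remains is
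\begin{equation}\label{chain}
\frac{\dd}{\dd t}H(y,u)=P\dot y+(y-GP+F|P|)\,\dot u=y\dot u+FP\,|\dot u|+F|P|\,\dot u ,
\end{equation}
where we used \eqref{duhem}. By (I2) and (A), we have $P\ge0\ge F$ if $y\ge\fan(u)$, and $P\le0\le F$ otherwise. Hence $FP\,|\dot u|=-|FP\dot u|$, while $F|P|\,\dot u\le|FP\dot u|$. This proves \eqref{identity}.

\emph{Step 3: the maximum formula.} By \eqref{grad} and Lemma \ref{lem}(1), every zero of $\omega(\cdot,z)-\fan$ maximizes $K(\cdot,z)$. In particular,
\begin{equation}\label{max}
H(z)=\max_{\lambda\in\R}K(\lambda,z)\;\ge\;K(\xi,z)=\int_0^\xi\fan(\tau)\,\dd\tau .
\end{equation}
Equality holds when $\sigma=\fan(\xi)$, because $\xi$ is then such a zero. Thus $H\ge0$ is equivalent to \eqref{sign}.

By Lemma \ref{lem}(2), near any point the maximum in \eqref{max} may be taken over a fixed compact interval of values of $\lambda$. As $K$ is $C^1$, it follows that $H$ is locally Lipschitz, and so $H(y,u)\in AC(\R_+)$. We may therefore integrate \eqref{identity}, which holds almost everywhere. Under \eqref{sign} this gives
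\[
\int_0^Ty\dot u\,\dd t\ge H(y(T),u(T))-H(y_0,u(0))\ge-H(y_0,u(0))
\]
for all $T\ge0$, so $\Phi$ is clockwise.
\end{proof}

\end{document}
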